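\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PM}{\mathsf{P}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
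\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\begin{center}
{\Large\textsc{A Short Proof of Bootstrap Consistency\\[0.5ex]
for Network Dependent Processes}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{quote}\footnotesize
\textsc{Abstract.} \citet{K21} proposed a block bootstrap and a dependent wild bootstrap for the mean of a conditionally $\psi$-weakly dependent process on a network. We give a short, self-contained proof that both methods and their variance estimators are consistent, including in the smooth function model. A single sum over quadruples of nodes controls both the variance estimators and Lyapunov's condition. As a result, no Berry--Esseen or anti-concentration inequality is needed, and several assumptions can be dropped, among them the entire local denseness condition for the block bootstrap. Two hypotheses that the original argument uses tacitly are made explicit, and examples show that the results are false without them.

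\medskip\noindent
\textsc{Keywords.} Network dependence; Block bootstrap; Dependent wild bootstrap; Common shock; Lyapunov's condition.
\end{quote}

\section{Introduction}

This paper gives a simpler proof of the main result of \citet[hereafter K21]{K21}. That result, stated there as Propositions 4.1--4.5, concerns observations indexed by the nodes of a network which, given a common shock, are weakly dependent in the sense of \citet{DL99}. It says that two resampling schemes consistently estimate the variance and the distribution of the sample mean, and the distribution of smooth functions of it, for almost every value of the shock. Limit theorems and HAC estimators for such processes are due to \citet*[hereafter KMS]{KMS}.

The first scheme adapts the moving block bootstrap of \citet{Kunsch} and \citet{LS92}, with neighborhoods of nodes as blocks. The second adapts the dependent wild bootstrap of \citet{Shao}, with the overlaps of these neighborhoods as the covariances of the multipliers. A spatial relative of the second scheme is studied by \citet{CGKP}.

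The only earlier proof of these results known to us is the one in K21. It bounds Kolmogorov distances directly and rests on thirteen auxiliary results. These include a conditional Berry--Esseen inequality for Euclidean balls, Gaussian anti-concentration and comparison inequalities, and conditional versions of the basic facts on weak convergence. It also imports covariance inequalities from KMS and a theorem of \citet{Rollin}. For the block bootstrap, third moments of block sums are controlled by a separate assumption on the local denseness of the network.

Our proof has three steps. First, we fix the common shock once, after which ordinary weak convergence is enough. Second, both variance estimators are recentered versions of one Gram matrix of block sums, so one application of the Cauchy--Schwarz inequality handles both. Third, we observe that the sum over quadruples of nodes which bounds the variance of this matrix also bounds the fourth moments of the block sums. Lyapunov's condition for the block bootstrap is therefore automatic. This last observation is the main new point, and it shows that the local denseness assumption (Assumption 4.4 of K21) is redundant.

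The other ingredients are not new. Verifying a bootstrap central limit theorem along subsequences is standard \citep[Chapter~23]{vdV}, as is reducing the block bootstrap to variance consistency and a Lindeberg-type condition \citep[see][]{Lahiri,TPN}. The Gram representation is in K21. Our bias--variance decomposition follows K21 and KMS, and Lemma~\ref{lem:cov} is a covariance inequality of the kind given in KMS. Proposition~\ref{prop:quant} is a variant of Lemma A.1 of \citet{RS12}. Lemma~\ref{lem:stein} is a version of the theorem of \citet{BKR}, proved by the method of \citet{Tikh}; see also \citet{ER}. The conditional consistency of the bootstrap is also the subject of \citet{K26}, whose full text we have not consulted, and we claim no priority for Section~\ref{sec:cond}. Every lemma we use is proved below, apart from textbook facts.

Read literally, the statements of K21 need two corrections. A dominated convergence step requires the dependence to decay uniformly in the sample size, and non-Gaussian multipliers must be locally dependent. We state both hypotheses and give counterexamples to the statements without them. We also identify exactly when the original variance claims are true, and our proof covers all of those cases.

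Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:cond} reduces conditional consistency to a central limit theorem. Section~\ref{sec:mean} states the results and compares them with those of K21. The proofs are in Appendices~\ref{app:main} and~\ref{app:aux}.

\section{The Setup}\label{sec:setup}

For each $n$ we observe random vectors $Y_{n,i}\in\R^v$ indexed by the nodes $i\in N_n=\{1,\dots,n\}$ of a possibly weighted network. The network enters only through a metric $d_n$ on $N_n$, which may take the value $\infty$. Put $d_n(A,B)=\min_{i\in A,j\in B}d_n(i,j)$ and $Y_{n,A}=(Y_{n,i})_{i\in A}$. The common shock is a $\sigma$-field $\CS$. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{X}_{\CS,p}=\E[\norm{X}^p\mid\CS]^{1/p}$. The following assumption is in force throughout. It is implied by Assumptions 2.1--2.3 of K21.

\begin{assumption}\label{as:dep}
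The metric $d_n$ is $\CS$-measurable, and $d_n(i,j)\ge1$ for $i\ne j$. There are constants $C_0$ and $M\ge 1$ and $\CS$-measurable coefficients $\gamma_{n,s}\in[0,M]$ such that, for all integers $s\ge1$, all $A,B\subset N_n$ and all bounded Lipschitz $f,g$,
\begin{equation}\label{eq:psi}
\begin{split}
&\abs{\Cov(f(Y_{n,A}),g(Y_{n,B})\mid\CS)}\\
&\qquad\le C_0\abs{A}\abs{B}\,(\norm{f}_\infty+\Lip f)(\norm{g}_\infty+\Lip g)\,\gamma_{n,s}
\end{split}
\end{equation}
a.s.\ on $\{d_n(A,B)\ge s\}$.
\end{assumption}

Set $\gamma_{n,0}=1$, $\gamma_{n,\infty}=\inf_{s\ge 1}\gamma_{n,s}$ and $\floor{\infty}=\infty$. Sums over $s$ include the term $s=\infty$, so that disconnected nodes are accounted for. This term is zero if all distances are finite or if $\gamma_{n,s}\to0$ as $s\to\infty$; the proofs in K21 treat it as zero. The denseness of the network is measured by
\begin{align*}
\delta_n^{\partial}(s)&=n^{-1}\abs{\{(i,j):\floor{d_n(i,j)}=s\}},\\
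H_n(s,m)&=\{(i,j,k,l):d_n(i,j)\vee d_n(k,l)<m+1,\ \floor{d_n(\{i,j\},\{k,l\})}=s\}.
\end{align*}

We assume that $\mu_n=\E[Y_{n,i}\mid\CS]$ does not depend on $i$. Let $\bar Y_n$ be the sample mean and $\Sigma_n=\Var(\sqrt n\,\bar Y_n\mid\CS)$. For a continuously differentiable $\phi:\R^v\to\R$, the statistics of interest are
\[
T_{1,n}=\sqrt n\,\norm{\bar Y_n-\mu_n},\qquad
T_{2,n}=\sqrt n\,\big(\phi(\bar Y_n)-\phi(\mu_n)\big).
\]

\section{Conditional Bootstrap}\label{sec:cond}

Each scheme below produces a bootstrap mean $\hat Y_n^*$ from the data $Y_n$ and from resampling variables that are conditionally independent of $Y_n$ given $\CS$. Let $\E^*$ and $\Var^*$ denote moments given $\G_n=\CS\vee\sigma(Y_n)$, and put
\begin{gather*}
\mu_n^*=\E^*\hat Y_n^*,\qquad \xi_n^*=\sqrt n\,(\hat Y_n^*-\mu_n^*),\qquad \Sigma_n^*=\Var^*\xi_n^*,\\
T_{1,n}^*=\norm{\xi_n^*},\qquad T_{2,n}^*=\sqrt n\,\big(\phi(\hat Y_n^*)-\phi(\mu_n^*)\big).
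\end{gather*}
Let $F_{j,n}$ be the cdf of $T_{j,n}$ given $\CS$, let $F_{j,n}^*$ be the cdf of $T_{j,n}^*$ given $\G_n$, and let $c_{j,n}^*(\alpha)=\inf\{x:F_{j,n}^*(x)\ge\alpha\}$. The following is Definition 3.3 of K21.

\begin{definition}\label{def:cons}
$F_{j,n}^*$ is \emph{conditionally $d_K$-consistent} if, for each $\epsilon>0$, almost surely
\[
\PM\big(\norm{F_{j,n}^*-F_{j,n}}_\infty>\epsilon\mid\CS\big)\to0
\quad\text{and}\quad
\esssup_{\alpha\in(0,1)}\big|\PM(T_{j,n}\le c_{j,n}^*(\alpha)\mid\CS)-\alpha\big|\to0 .
\]
\end{definition}

\subsection*{Fixing the common shock}
Collect, for all $n$, the data, the resampling variables and the $\CS$-measurable quantities named in the assumptions. This countable collection takes values in a Polish space. It therefore has a regular conditional distribution $\mathsf Q$ given $\CS$, and conditional expectations given $\CS$ are integrals against $\mathsf Q$ \citep[Theorems~6.3 and~6.4]{Kall}. Under almost every realization of $\mathsf Q$:
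\begin{itemize}
\item the $\CS$-measurable quantities are constants;
\item conditional independence becomes independence, and $F_{j,n}^*$ is still obtained by integrating out the resampling variables;
\item any prescribed countable family of conditional moment inequalities holds as a family of ordinary inequalities.
\end{itemize}
We use \eqref{eq:psi} only in Lemma~\ref{lem:cov}, and only for countably many $f$ and $g$. All our other hypotheses, and all our conclusions, are statements about almost every realization of $\mathsf Q$. \emph{Hence it suffices to prove the results when $\CS$ is trivial}, as we assume in the next two propositions and in the appendices.

\begin{prop}\label{prop:quant}
Let $T$ have cdf $F$, let $F^*$ be a random cdf with quantiles $c^*(\alpha)$, and let $J$ be a continuous cdf. For every $\epsilon>0$,
\[
\sup_{\alpha\in(0,1)}\abs{\PM(T\le c^*(\alpha))-\alpha}\le\epsilon+\PM(\norm{F^*-J}_\infty>\epsilon)+\norm{F-J}_\infty .
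\]
\end{prop}

Since $J$ may depend on $n$, this inequality and the reduction above also give Theorem 3.1 of K21.

\begin{prop}\label{prop:clt}
Let $\sqrt n(\bar Y_n-\mu_n)\Rightarrow\ND(0,\Sigma)$ with $\Sigma$ positive definite. Suppose that every subsequence has a further subsequence along which, for almost every realization of the data, $\mu_n^*-\mu_n\to0$ and the bootstrap law of $\xi_n^*$ converges weakly to $\ND(0,\Sigma)$. Then $F_{1,n}^*$ is consistent in the sense of Definition~\ref{def:cons}. So is $F_{2,n}^*$, provided that $\mu_n\to\mu$ and $\nabla\phi(\mu)\ne0$.
\end{prop}

\section{Bootstrap of the Mean}\label{sec:mean}

Given a radius $s_n>0$, the block around node $k$ is $B_{n,k}=\{i:d_n(i,k)<s_n+1\}$. Let $\delta_n=n^{-1}\sum_k\abs{B_{n,k}}\ge1$ be the average block size, and define
\begin{gather*}
\Delta_n(p)=\frac1n\sum_k\big|\abs{B_{n,k}}-\delta_n\big|^p,\qquad
\omega_n(i,j)=\frac{\abs{B_{n,i}\cap B_{n,j}}}{\delta_n},\\
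a_{n,s}=\frac1n\sum_{i,j:\,\floor{d_n(i,j)}=s}\abs{\omega_n(i,j)-1}.
\end{gather*}
The next three assumptions are common to both schemes. The first is implied by each of Assumptions 4.1 and 4.6 of K21. The other two are Assumptions 4.2 and 4.3 there.

\begin{assumption}\label{as:net}
Almost surely, $\sup_n\max_{i\ne j}\omega_n(i,j)<\infty$ and
\begin{itemize}
\item[(a)] $\Delta_n(1)/\delta_n\to0$;
\item[(b)] $a_{n,s}\gamma_{n,s}\to0$ for each integer $s\ge1$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:mom}
For some $r>2$, almost surely, $\sup_{n,i}\norm{Y_{n,i}}_{\CS,2r}<\infty$ and
\begin{itemize}
\item[(a)] $\limsup_n\sum_{s\ge1}\delta_n^\partial(s)\gamma_{n,s}^{1-2/r}<\infty$;
\item[(b)] $h_n:=n^{-2}\sum_{s\ge0}\abs{H_n(s,2s_n+1)}\gamma_{n,s}^{1-2/r}\to0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:clt}
Almost surely, $\Sigma_n$ converges to a positive definite matrix $\Sigma$, and the conditional law of $\sqrt n(\bar Y_n-\mu_n)$ given $\CS$ converges weakly to $\ND(0,\Sigma)$.
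\end{assumption}

We also need distant pairs to be negligible uniformly in $n$:
\begin{equation}\label{eq:D}
\lim_{S\to\infty}\limsup_{n\to\infty}\sum_{s>S}a_{n,s}\gamma_{n,s}^{1-1/r}=0\quad\text{a.s.}\tag{D}
\end{equation}
The dominated convergence step in the proof of Proposition 4.1 of K21 takes this for granted. As $a_{n,s}$ is at most a multiple of $\delta_n^\partial(s)$, condition \eqref{eq:D} follows from Assumption~\ref{as:mom}(a) whenever $\sup_n\gamma_{n,s}\to0$ as $s\to\infty$. That is the proviso under which Example 2.2 of K21 calls a process weakly dependent.

\subsection{Block bootstrap}
Let $K_n=\floor{n/\delta_n}$, and let $u_1,u_2,\dots$ be i.i.d.\ uniform on $N_n$ and independent of $\G_n$. The bootstrap mean is
\[
\hat Y_n^*=\frac1n\sum_{m=1}^{K_n}\ \sum_{i\in B_{n,u_m}}Y_{n,i}.
\]

\begin{theorem}\label{thm:BB}
Let Assumptions \ref{as:net} and \ref{as:mom} and condition \eqref{eq:D} hold, and let $\Delta_n(2)/\delta_n\to0$ a.s.
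\begin{itemize}
\item[(a)] $\E[\norm{\Sigma_n^*-\Sigma_n}_F\mid\CS]\to0$ a.s.
\item[(b)] Under Assumption \ref{as:clt}, $F_{1,n}^*$ is conditionally $d_K$-consistent. So is $F_{2,n}^*$, provided that $\mu_n\to\mu$ and $\nabla\phi(\mu)\ne0$ a.s.
\end{itemize}
\end{theorem}

This gives Propositions 4.1 and 4.2 of K21. It does so without Assumptions 4.1(b) and 4.4 of that paper, without its rate condition on the largest block, and without requiring $n/\delta_n$ to be an integer.

\subsection{Dependent wild bootstrap}
Let $W_n\in\R^n$ be conditionally independent of $Y_n$ given $\CS$, with $\E[W_{n,i}\mid\CS]=0$ and $\E[W_{n,i}W_{n,j}\mid\CS]=\omega_n(i,j)$. The bootstrap mean is
\[
\hat Y_n^*=\bar Y_n+\frac1n\sum_iW_{n,i}(Y_{n,i}-\bar Y_n).
\]
We call $W_n$ \emph{locally dependent} with respect to $\CS$-measurable sets $A_{n,i}\ni i$ if, given $\CS$, for all $i$ and all $j\in A_{n,i}$,
\begin{itemize}
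\item $W_{n,i}$ is independent of $(W_{n,l}:l\notin A_{n,i})$, and
\item $(W_{n,i},W_{n,j})$ is independent of $(W_{n,l}:l\notin A_{n,i}\cup A_{n,j})$.
\end{itemize}

\begin{theorem}\label{thm:DWB}
Let Assumptions \ref{as:net} and \ref{as:mom} and condition \eqref{eq:D} hold. Then conclusion \textup{(a)} of Theorem~\ref{thm:BB} holds for the dependent wild bootstrap. Conclusion \textup{(b)} holds if $W_n$ is conditionally Gaussian, or if it is locally dependent and
\begin{equation}\label{eq:third}
\frac1{n^{3/2}}\sum_i\sum_{j\in A_{n,i}}\sum_{k\in A_{n,i}\cup A_{n,j}}
\norm{W_{n,i}}_{\CS,3}\norm{W_{n,j}}_{\CS,3}\norm{W_{n,k}}_{\CS,3}\to0\quad\text{a.s.}
\end{equation}
\end{theorem}

This gives Propositions 4.3 and 4.4 of K21 and, with $A_{n,i}=B_{n,i}$, Proposition 4.5.

\subsection{The two tacit hypotheses}
We use \eqref{eq:D} only to show that the nonrandom (given $\CS$) bias
\[
b_n=\frac1n\sum_{i\ne j}(\omega_n(i,j)-1)\Cov(Y_{n,i},Y_{n,j}\mid\CS)
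\]
tends to zero. Without \eqref{eq:D}, the same proof gives, for both schemes,
\begin{equation}\label{eq:sharp}
\E[\norm{\Sigma_n^*-\Sigma_n-b_n}_F\mid\CS]\to0\quad\text{a.s.}
\end{equation}
So conclusion (a) holds if and only if $b_n\to0$ a.s., and in that case the proofs of (b) apply unchanged. Thus no instance in which the variance claims of K21 are true is lost. The assumptions printed there do not force $b_n\to0$.

\begin{example}\label{ex:tail}
Let $\CS$ be trivial, $s_n=1$ and $m=\floor{\sqrt n}$. Take a path on $m$ nodes together with $n-m$ isolated nodes. Put one standard normal variable on all nodes of the path, and independent standard normal variables on the others. Then \eqref{eq:psi} holds with $\gamma_{n,s}=\mathbf 1\{s<m\}$.

Blocks have at most three nodes, and all but $m$ of them are singletons. Hence $\delta_n\to1$, while $\Delta_n(2)$ and each $a_{n,s}$ with $s$ finite are $O(m/n)$. The sum in Assumption~\ref{as:mom}(a) equals $m(m-1)/n\le1$, and $h_n=O(1/n)$. The sample mean is Gaussian with $\Sigma_n\to2$. Assumptions~\ref{as:net}--\ref{as:clt} therefore hold, and so do the remaining conditions of K21 on the blocks, because block sizes are bounded.

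However, $b_n\to-1$, so both variance estimators tend to $1$ by \eqref{eq:sharp}. In particular, with Gaussian multipliers the bootstrap law of $T_{1,n}^*$ tends to that of $\abs{\ND(0,1)}$, whereas $T_{1,n}\Rightarrow\abs{\ND(0,2)}$.
\end{example}

For non-Gaussian multipliers, K21 asserts $s_n$-dependence in the text preceding Proposition 4.5. The proof then applies Theorem 3.4 of \citet{Rollin}, which requires local dependence as defined above.\footnote{K21 words the property in terms of pairs of nodes. The theorem it applies needs the joint form, and we claim nothing under pairwise independence alone.} This property does not follow from the covariances of $W_n$, and it cannot be omitted.

\begin{example}
Take i.i.d.\ standard normal data on a network without links, so that $B_{n,i}=\{i\}$ and $\omega_n(i,j)=\mathbf 1\{i=j\}$. Let $W_{n,i}=\varepsilon\zeta_i$, where the $\zeta_i$ are i.i.d.\ standard normal and $\varepsilon$ is independent of them and uniform on $\{0,\sqrt2\}$. Then $W_n$ has the required covariances, and the sum in \eqref{eq:third} with $A_{n,i}=B_{n,i}$ is $O(n^{-1/2})$. But $T_{1,n}^*=0$ with bootstrap probability $1/2$, so $F_{1,n}^*$ is inconsistent.
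\end{example}

\section{Conclusion}

Once the common shock is fixed, the consistency of both network bootstraps rests on two moment bounds for block sums, and both bounds follow from the conditions already used for variance estimation. For the block bootstrap, the only requirement beyond those of the Gaussian wild bootstrap is that the variance of the block sizes be small relative to their mean. Like the original results, ours are first-order and give no rates of convergence.

\appendix

\section{Proofs of the Main Results}\label{app:main}

As explained in Section~\ref{sec:cond}, we take $\CS$ to be trivial. We drop the subscript $n$ where convenient, write $\norm{\cdot}_p$ for the $L^p$ norm, and let $C$ denote constants that depend neither on $n$ nor on the nodes.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:quant}}]
Write $c^*=c^*(\alpha)$, so that $F^*(c^*-)\le\alpha\le F^*(c^*)$. On the event $\norm{F^*-J}_\infty\le\epsilon$, the continuity of $J$ gives $\abs{J(c^*)-\alpha}\le\epsilon$, and hence
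\[
J(T)<\alpha-\epsilon\ \Longrightarrow\ T\le c^*\ \Longrightarrow\ J(T)\le\alpha+\epsilon .
\]
The sets $\{x:J(x)<\alpha-\epsilon\}$ and $\{x:J(x)\le\alpha+\epsilon\}$ are half-lines, possibly empty or all of $\R$. Their $J$-probabilities are within $\epsilon$ of $\alpha$, and their $F$-probabilities differ from these by at most $\norm{F-J}_\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:clt}}]
Let $\eta\sim\ND(0,\Sigma)$. The cdfs $J_1$ of $\norm{\eta}$ and $J_2$ of $\nabla\phi(\mu)^\top\eta$ are continuous. If $x_n$ is nonrandom and $\sqrt n(y_n-x_n)\Rightarrow\eta$, then $\sqrt n\norm{y_n-x_n}\Rightarrow\norm{\eta}$. If also $x_n\to\mu$, then by Slutsky's lemma
\[
\sqrt n\big(\phi(y_n)-\phi(x_n)\big)
=\Big(\int_0^1\nabla\phi\big(x_n+t(y_n-x_n)\big)\,dt\Big)^{\!\top}\sqrt n(y_n-x_n)
\Rightarrow\nabla\phi(\mu)^\top\eta .
\]
Convergence of cdfs to a continuous cdf is uniform (P\'olya's theorem). Taking $(x_n,y_n)=(\mu_n,\bar Y_n)$ thus gives $\norm{F_{j,n}-J_j}_\infty\to0$. Taking $(x_n,y_n)=(\mu_n^*,\hat Y_n^*)$ with the data fixed gives $\norm{F_{j,n}^*-J_j}_\infty\to0$ a.s.\ along the further subsequences, and hence in probability along the whole sequence. Now apply the triangle inequality and Proposition~\ref{prop:quant}.
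\end{proof}

We turn to the theorems. Let $X_i=Y_i-\mu_n$ and $Z_k=\sum_{i\in B_k}X_i$, with averages $\bar X$ and $\bar Z$ over $N_n$. Since $i\in B_k$ if and only if $k\in B_i$, exactly $\delta\,\omega(i,j)$ blocks contain both $i$ and $j$. This number is zero unless $d(i,j)<2s_n+2$. Let $H$ be the set of quadruples with $d(i,j)\vee d(k,l)<2s_n+2$, and put
\[
\theta_{ijkl}=\gamma_{n,\floor{d(\{i,j\},\{k,l\})}}^{1-2/r},\qquad\text{so that}\qquad h_n=n^{-2}\sum_H\theta_{ijkl}.
\]
Fix a unit vector $c$, and write $x_i=c^\top X_i$ and $\sigma_{ij}=\E x_ix_j$. Lemma~\ref{lem:cov} and the bound $\gamma_{n,s}\le M$ give
\begin{equation}\label{eq:cov}
\abs{\sigma_{ij}}\le C\gamma_{n,\floor{d(i,j)}}^{1-1/r},\qquad
\abs{\Cov(x_ix_j,x_kx_l)}+\abs{\sigma_{ik}\sigma_{jl}}\le C\theta_{ijkl}.
\end{equation}
By Assumption~\ref{as:mom}(a), $n^{-1}\sum_{i,j}\abs{\sigma_{ij}}\le C$. Next, let $D$ be the size of a largest block. For $i,j,l$ in that block, the quadruple $(i,j,i,l)$ lies in $H$ and has $\theta_{ijil}=1$, so $D^3\le n^2h_n$. Therefore
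\begin{equation}\label{eq:basic}
\norm{\Sigma_n}_F\le C,\qquad \E\norm{\bar X}^2\le C/n,\qquad \delta\le D=o(n).
\end{equation}

\begin{lemma}\label{lem:key}
Let Assumptions \ref{as:net} and \ref{as:mom} and condition \eqref{eq:D} hold.
\begin{itemize}
\item[(i)] If the random vectors $e_k$ are such that $R_n=(n\delta)^{-1}\sum_k\norm{e_k}^2$ satisfies $\E R_n\to0$, then
\[
\E\Big\lVert\frac1{n\delta}\sum_k(Z_k-e_k)(Z_k-e_k)^\top-\Sigma_n\Big\rVert_F\to0 .
\]
\item[(ii)] $L_n=(n^2\delta)^{-1}\sum_k\norm{Z_k}^4$ satisfies $\E L_n\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider first
\[
Q=\frac1{n\delta}\sum_kZ_kZ_k^\top=\frac1n\sum_{i,j}\omega(i,j)X_iX_j^\top .
\]
Put $w_{ij}=\omega(i,j)$ for $i\ne j$ and $w_{ii}=1$. These weights are uniformly bounded, and
\[
c^\top(Q-\Sigma_n-b_n)c=\frac1n\sum_i(\omega(i,i)-1)x_i^2+\frac1n\sum_{i,j}w_{ij}(x_ix_j-\sigma_{ij}).
\]
The first term has $L^1$ norm at most $C\Delta_n(1)/\delta$. By \eqref{eq:cov}, the second has second moment at most $Ch_n$. Both bounds tend to zero. Moreover, for every $S$,
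\[
\abs{c^\top b_nc}\le C\sum_{1\le s\le S}(a_{n,s}\gamma_{n,s})^{1/2}\big(a_{n,s}\gamma_{n,s}^{1-2/r}\big)^{1/2}
+C\sum_{s>S}a_{n,s}\gamma_{n,s}^{1-1/r}.
\]
Since $a_{n,s}\le C\delta_n^\partial(s)$, the first sum tends to zero by Assumptions~\ref{as:net}(b) and~\ref{as:mom}(a). So $c^\top b_nc\to0$ by \eqref{eq:D}. The matrices are symmetric and $c$ is arbitrary, so $\E\norm{Q-\Sigma_n}_F\to0$.

By the Cauchy--Schwarz inequality, replacing each $Z_k$ by $Z_k-e_k$ changes $Q$ by at most $2(R_n\tr Q)^{1/2}+R_n$ in the Frobenius norm. This tends to zero in $L^1$, because $\E\tr Q\le Cn^{-1}\sum_{i,j}\norm{\E X_iX_j^\top}_F+C\le C$.

(ii) It suffices to treat $z_m=c^\top Z_m$. By \eqref{eq:cov},
\[
\E z_m^4=\Var(z_m^2)+(\E z_m^2)^2
=\sum_{i,j,k,l\in B_m}\big(\Cov(x_ix_j,x_kx_l)+\sigma_{ik}\sigma_{jl}\big)
\le C\sum_{i,j,k,l\in B_m}\theta_{ijkl}.
\]
Now sum over $m$. Only quadruples in $H$ occur. A quadruple containing two distinct nodes occurs at most $\delta\max_{i\ne j}\omega(i,j)\le C\delta$ times. The quadruples $(i,i,i,i)$ contribute $\sum_m\abs{B_m}=n\delta$ in total. Hence
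\[
\frac1{n^2\delta}\sum_m\E z_m^4\le C\Big(h_n+\frac1n\Big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:BB}}]
(a) The sum of the $Y_i$ over $B_k$ is $Z_k+\abs{B_k}\mu_n$. Subtracting its average over $k$ leaves $Z_k-e_k$, where $e_k=\bar Z-(\abs{B_k}-\delta)\mu_n$. Let $\rho=K_n\delta/n$, which tends to $1$ by \eqref{eq:basic}. Then
\[
\mu_n^*=\rho\,(\mu_n+\bar Z/\delta),\qquad
\Sigma_n^*=\frac{\rho}{n\delta}\sum_k(Z_k-e_k)(Z_k-e_k)^\top .
\]
Since $\bar Z=\delta\bar X+n^{-1}\sum_i(\abs{B_i}-\delta)X_i$, Minkowski's inequality gives $\norm{\bar Z}_2\le C(\delta/\sqrt n+\Delta_n(1))$. As $\Delta_n(1)^2\le\Delta_n(2)$,
\[
\E R_n=\frac{\E\norm{\bar Z}^2+\Delta_n(2)\norm{\mu_n}^2}{\delta}
\le C\Big(\frac\delta n+\frac{\Delta_n(2)}{\delta}\Big)\to0 .
\]
Lemma~\ref{lem:key}(i) now gives (a). Also $\mu_n^*-\mu_n\to0$ in probability, because $\norm{\bar Z/\delta}^2\le R_n$.

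(b) We verify the hypothesis of Proposition~\ref{prop:clt}. Any subsequence has a further subsequence along which $\Sigma_n^*\to\Sigma$, $\mu_n^*-\mu_n\to0$ and $L_n\to0$ a.s. Fix data for which these limits hold, and write
\[
\xi_n^*=\frac1{\sqrt n}\sum_{m=1}^{K_n}(Z_{u_m}-\bar Z)+\frac{\mu_n}{\sqrt n}\sum_{m=1}^{K_n}(\abs{B_{u_m}}-\delta).
\]
The second term has bootstrap second moment at most $\norm{\mu_n}^2\Delta_n(2)/\delta\to0$. So the covariance matrix of the first term tends to $\Sigma$. The first term is a sum of centered i.i.d.\ vectors whose fourth moments add up to
\[
K_nn^{-2}\,\E^*\norm{Z_{u_1}-\bar Z}^4\le16K_nn^{-2}\,\E^*\norm{Z_{u_1}}^4\le16L_n\to0 .
\]
Lyapunov's central limit theorem and Slutsky's lemma give $\xi_n^*\Rightarrow\ND(0,\Sigma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:DWB}}]
(a) Here $\mu_n^*=\bar Y_n$ and $\xi_n^*=n^{-1/2}\sum_iW_i(X_i-\bar X)$, so
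\[
\Sigma_n^*=\frac1n\sum_{i,j}\omega(i,j)(X_i-\bar X)(X_j-\bar X)^\top
=\frac1{n\delta}\sum_k(Z_k-e_k)(Z_k-e_k)^\top
\]
with $e_k=\abs{B_k}\bar X$. By \eqref{eq:basic}, $\E R_n\le D\,\E\norm{\bar X}^2\to0$, and Lemma~\ref{lem:key}(i) gives (a). Also $\mu_n^*-\mu_n=\bar X\to0$ in probability.

(b) If $W_n$ is Gaussian, the bootstrap law of $\xi_n^*$ is exactly $\ND(0,\Sigma_n^*)$, and Proposition~\ref{prop:clt} applies. If $W_n$ is locally dependent, put
\[
y_i=\norm{W_i}_3\,\norm{X_i-\bar X},\qquad
\beta_n=n^{-3/2}\sum_i\sum_{j\in A_i}\sum_{k\in A_i\cup A_j}y_iy_jy_k .
\]
Since $\norm{X_i-\bar X}_3\le C$, H\"older's inequality and \eqref{eq:third} give $\E\beta_n\to0$. With the data fixed and $t\in\R^v$, Lemma~\ref{lem:stein} applied to $\zeta_i=n^{-1/2}W_i\,t^\top(X_i-\bar X)$ yields
\[
\big|\E^*e^{\im t^\top\xi_n^*}-e^{-t^\top\Sigma_n^*t/2}\big|\le\norm{t}^3\beta_n .
\]
Along a further subsequence on which $\Sigma_n^*\to\Sigma$, $\bar X\to0$ and $\beta_n\to0$ a.s., L\'evy's continuity theorem gives $\xi_n^*\Rightarrow\ND(0,\Sigma)$. Proposition~\ref{prop:clt} applies again.
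\end{proof}

\section{Auxiliary Results}\label{app:aux}

We keep the notation of Appendix~\ref{app:main}.

\begin{lemma}\label{lem:cov}
Let $\sup_{n,i}\norm{Y_{n,i}}_{2r}<\infty$ with $r>2$, and let $s\in\{0,1,\dots,\infty\}$. If the nodes $i,j,k,l$, not necessarily distinct, satisfy $d(\{i,j\},\{k,l\})\ge s$, then
\[
\abs{\sigma_{ik}}\le C\gamma_{n,s}^{1-1/r},\qquad
\abs{\Cov(x_ix_j,x_kx_l)}\le C\gamma_{n,s}^{1-2/r}.
\]
\end{lemma}

\begin{proof}
The case $s=0$ is H\"older's inequality, and $s=\infty$ follows from finite $s$ by taking an infimum. So let $1\le s<\infty$ and $\gamma=\gamma_{n,s}$. Let $U$ be a product of one or two coordinates of $(Y_i,Y_j)$, let $V$ be a product of one or two coordinates of $(Y_k,Y_l)$, and let $m\le4$ be the total number of factors. Since $\norm{\mu_n}\le C$ and $\gamma\le M$, expanding in coordinates reduces both claims to
\[
\abs{\Cov(U,V)}\le C\gamma^{1-m/(2r)}.
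\]
For an integer $\tau\ge1$, form $U'$ and $V'$ by clipping each factor to $[-\tau,\tau]$. Then \eqref{eq:psi} gives $\abs{\Cov(U',V')}\le C\tau^m\gamma$. Let $\Lambda$ be the maximum of $1$ and the absolute values of the $m$ factors, so that $\E\Lambda^{2r}\le C$. Each of $UV-U'V'$, $U-U'$ and $V-V'$ is bounded in absolute value by $2\Lambda^m\mathbf 1\{\Lambda>\tau\}$, whose mean is at most $C\tau^{m-2r}$. The means of $U,U',V,V'$ are bounded, and therefore
\[
\abs{\Cov(U,V)}\le C(\tau^m\gamma+\tau^{m-2r}).
\]
Take $\tau=\lceil(M/\gamma)^{1/(2r)}\rceil$, or let $\tau\to\infty$ if $\gamma=0$.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $\zeta_1,\dots,\zeta_n$ be centered real random variables with finite third moments, locally dependent with respect to sets $A_j$. Let $S=\sum_j\zeta_j$ and $\sigma^2=\Var S$. Then
\[
\big|\E e^{\im S}-e^{-\sigma^2/2}\big|\le\beta:=\sum_j\sum_{k\in A_j}\sum_{l\in A_j\cup A_k}\norm{\zeta_j}_3\norm{\zeta_k}_3\norm{\zeta_l}_3 .
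\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $f(t)=\E e^{\im tS}$. Put $U_j=\sum_{k\in A_j}\zeta_k$ and $V_{jk}=\sum_{l\in A_j\cup A_k}\zeta_l$. The variable $\zeta_j$ is centered and independent of $S-U_j$, and $\abs{1-e^{-\im u}-\im u}\le u^2/2$ for real $u$. Hence
\[
f'(t)=\im\sum_j\E\big[\zeta_je^{\im tS}(1-e^{-\im tU_j})\big]
=-t\sum_j\sum_{k\in A_j}\E\big[\zeta_j\zeta_ke^{\im tS}\big]+\varepsilon(t),
\]
where $\abs{\varepsilon(t)}\le t^2\beta/2$ by H\"older's inequality. For $k\in A_j$, the product $\zeta_j\zeta_k$ is independent of $S-V_{jk}$, so
\begin{align*}
\big|\E[\zeta_j\zeta_ke^{\im tS}]-\E[\zeta_j\zeta_k]f(t)\big|
&=\big|\E\big[(\zeta_j\zeta_k-\E\zeta_j\zeta_k)(e^{\im tS}-e^{\im t(S-V_{jk})})\big]\big|\\
&\le2t\norm{\zeta_j}_3\norm{\zeta_k}_3\norm{V_{jk}}_3 .
\end{align*}
Since $\sum_j\sum_{k\in A_j}\E\zeta_j\zeta_k=\sigma^2$, it follows that $\abs{f'(t)+\sigma^2tf(t)}\le\frac52t^2\beta$. Finally,
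\[
\big|f(1)-e^{-\sigma^2/2}\big|
=\Big|\int_0^1\big(f'(t)+\sigma^2tf(t)\big)e^{-\sigma^2(1-t^2)/2}\,dt\Big|\le\tfrac56\beta.\qedhere
\]
\end{proof}

\end{document}
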